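# CONTROL PARAMETERIZATION WITH CONTINUOUS INEQUALITY CONSTRAINTS: A SHORT CONVERGENCE PROOF BY SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control parameterization replaces an optimal control problem by a sequence of finite-dimensional problems over piecewise-constant controls. Loxton, Lin, Rehbock and Teo proved that the resulting costs converge to the optimal cost for controls of bounded variation, with a total variation term in the cost and with inequality constraints on both state and control. Their theorem assumes continuously differentiable data, dynamics of linear growth, the existence of an optimal control, and an interior-point condition. We give a short, self-contained proof under the same hypotheses. It consists of sampling a strictly feasible control on a uniform grid and applying Gronwall's inequality. The proof shows that equally spaced knots suffice. When the cost has no variation term, it also extends to bounded measurable controls under the corresponding hypotheses.

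*2000 Mathematics Subject Classification.* Primary: 49M25; Secondary: 49M37, 93C15.

*Key words and phrases.* Optimal control, Control parameterization, Continuous inequality constraints, Bounded variation.

## 1. Introduction

A *continuous inequality constraint* is a restriction that a control system must obey at every instant. The control parameterization method [8] treats problems with such constraints by optimizing over piecewise-constant controls with $p$ pieces. To justify the method, one must show that the cost so obtained tends to the optimal cost as $p\to\infty$.

Teo, Goh and Wong [8] proved this for measurable controls when the constraints involve only the state. Loxton, Teo, Rehbock and Yiu [7] allowed the control to enter the constraints, but required it to be piecewise continuous. Loxton, Lin, Rehbock and Teo [6, Theorem 5.4] then treated such mixed constraints for controls of bounded variation, with a penalty on the total variation, and left the case of measurable controls open. In related work, Bourdin and Trélat [3] proved convergence for sampled-data problems with endpoint constraints and a convex control set, but without constraints on the state along the path.

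The proof in [6], which is the only one we know at that level of generality, approximates the control *uniformly* in order to preserve the mixed constraints. To do so, it passes to a right-continuous representative, takes a Jordan decomposition, and places the knots where the monotone parts cross prescribed levels. This requires eight lemmas on functions of bounded variation and several intermediate theorems.

In this paper, we show that uniform approximation is unnecessary. Suppose that a control $u$ is sampled at a time $s$ and held at the value $u(s)$ for a short while. At a time $t$ in the holding interval, we compare the constraint with its original value *at time $s$, rather than at time $t$*. The control arguments are then identical, and only the time and the state have moved. Both move by a small amount, however $u$ jumps in between. This observation gives the full theorem of [6] from two short lemmas. It also gives the theorem for equally spaced knots and, when there is no variation penalty, for bounded measurable controls.

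The remaining ingredients are known. The step from an optimal control toward a strictly feasible one is taken from [6], which follows [5, 7, 8]. The Gronwall estimates are standard. So is the bound on the $L^1$ sampling error by mesh size times variation, which is used in the analysis of Euler discretizations; see, for example, [1]. For measurable controls we average over the sampling times, a device familiar from Doob's construction of the stochastic integral [4]. A related approximation result, for a fixed set of control values, is [2, Proposition 12]. Every estimate that we need is proved below.

## 2. Problem Formulation

We use the setting of [6]. Throughout, $\|z\|:=\sum_i|z_i|$ for a vector $z$, and $\|u\|_{L^1}:=\int_0^T\|u(t)\|\,dt$. The system is

$$\dot x(t)=f(t,x(t),u(t)),\quad t\in[0,T],\qquad x(0)=x^0, \tag{1}$$

with state $x(t)\in\mathbb R^n$ and control $u(t)\in\mathbb R^r$. The function $f$ is continuously differentiable and, for some $L>0$,

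$$\|f(t,\xi,\theta)\|\le L(1+\|\xi\|+\|\theta\|),\quad (t,\xi,\theta)\in[0,T]\times\mathbb R^n\times\mathbb R^r. \tag{2}$$

The choice of norm affects only the value of $L$. Each bounded measurable $u$ thus determines a unique Carathéodory solution $x(\cdot|u)$ of (1).

The *total variation* of $u:[0,T]\to\mathbb R^r$ is

$$V(u):=\sum_{i=1}^r\ \sup_{0=t_0<\dots<t_N=T}\ \sum_{k=1}^N|u_i(t_k)-u_i(t_{k-1})|.$$

The *admissible controls* form the class $\mathcal U:=\{u:V(u)<\infty\}$. They are bounded and measurable. It is immediate from the definition that $V$ is a seminorm on $\mathcal U$ and that

$$\sum_{k=1}^N\|u(t_k)-u(t_{k-1})\|\le V(u)\quad\text{whenever } 0\le t_0\le\dots\le t_N\le T. \tag{3}$$

Let $h_1,\dots,h_q$, $\Phi$ and $\mathcal L$ be continuously differentiable real-valued functions. Define the *margin* of a control by

$$m(u):=\min_{1\le j\le q}\ \inf_{t\in[0,T]}h_j(t,x(t|u),u(t)).$$

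We call $u\in\mathcal U$ *feasible* if $m(u)\ge0$, that is, if all the constraints $h_j\ge 0$ hold at all times. We call it *strictly feasible* if $m(u)>0$. Finally, fix $\gamma\ge0$ and put

$$G(u):=\Phi(x(T|u))+\int_0^T\mathcal L(t,x(t|u),u(t))\,dt.$$

**Problem P.** *Minimize $J(u):=G(u)+\gamma V(u)$ over the feasible controls $u\in\mathcal U$.*

## 3. Control Parameterization

Take knots $0=\tau_0\le\tau_1\le\dots\le\tau_p=T$ and values $\sigma^1,\dots,\sigma^p\in\mathbb R^r$. Put $I_k:=[\tau_{k-1},\tau_k)$ for $k<p$, and $I_p:=[\tau_{p-1},T]$. The pair $(\tau,\sigma)$ generates the control $u^p$ that equals $\sigma^k$ on $I_k$. Let $\Gamma^p$ be the set of pairs for which $u^p$ is feasible.

**Problem P$_p$.** *Over all $(\tau,\sigma)\in\Gamma^p$, minimize*

$$J^p(\tau,\sigma):=G(u^p)+\gamma\sum_{k=1}^{p-1}\|\sigma^{k+1}-\sigma^k\|.$$

We write $\mu_p:=\inf_{\Gamma^p}J^p$. If Problem P$_p$ has a solution, then $u^{p,*}$ denotes the control generated by any one of its solutions.

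Whether or not some knots coincide,

$$u^p=\sigma^1+\sum_{k=1}^{p-1}(\sigma^{k+1}-\sigma^k)\chi_{[\tau_k,T]},$$

and each indicator function $\chi_{[\tau_k,T]}$ has variation at most $1$. Hence $V(u^p)\le\sum_k\|\sigma^{k+1}-\sigma^k\|$, and so $J(u^p)\le J^p(\tau,\sigma)$. If $u^*$ is optimal for Problem P, it follows that

$$J(u^*)\le\mu_p,\qquad\text{and}\qquad J(u^*)\le J(u^{p,*})\le\mu_p\ \text{ whenever } u^{p,*}\text{ exists}. \tag{4}$$

It therefore remains only to bound $\mu_p$ from above.

## 4. Preliminary Results

The first lemma records the usual consequences of Gronwall's inequality. Note that the same control value $\theta$ appears in both terms on the left of (6).

**Lemma 4.1.** *For each $R>0$ there is a constant $C>0$ with the following property. If $u,v:[0,T]\to\mathbb R^r$ are measurable and bounded in norm by $R$, then*

$$|G(v)-G(u)|\le C\|v-u\|_{L^1}, \tag{5}$$

*and, for all $s,t\in[0,T]$, $\|\theta\|\le R$ and $j=1,\dots,q$,*

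$$|h_j(t,x(t|v),\theta)-h_j(s,x(s|u),\theta)|\le C\big(|t-s|+\|v-u\|_{L^1}\big). \tag{6}$$

*Proof.* By (2) and Gronwall's inequality, both trajectories are bounded in norm by $M:=(\|x^0\|+LT(1+R))e^{LT}$. On the compact convex set $[0,T]\times\{\|\xi\|\le M\}\times\{\|\theta\|\le R\}$, let $K>0$ be both a bound for $\|f\|$ and a Lipschitz constant for $f$, $\Phi$, $\mathcal L$ and every $h_j$. Then

$$\|x(t|v)-x(t|u)\|\le K\|v-u\|_{L^1}+K\int_0^t\|x(a|v)-x(a|u)\|\,da.$$

Gronwall's inequality and the bound $\|f\|\le K$ give

$$\|x(t|v)-x(s|u)\|\le Ke^{KT}\|v-u\|_{L^1}+K|t-s|.$$

Inserting this in the Lipschitz bounds for $\Phi$, $\mathcal L$ and $h_j$ yields (5) and (6) with $C:=K(1+K)+(1+T)K^2e^{KT}$. □

The second lemma says that sampling loses little in either margin or cost.

**Lemma 4.2.** *Let $u\in\mathcal U$ be bounded in norm by $R$, and let $C$ be as in Lemma 4.1. For $p\ge1$, put*

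$$\Delta:=T/p,\qquad\tau_k:=k\Delta,\qquad\sigma^k:=u(\tau_{k-1}).$$

*Then the pair $(\tau,\sigma)$ and its control $u^p$ satisfy*

$$m(u^p)\ge m(u)-C\Delta\,(1+V(u)),\qquad J^p(\tau,\sigma)\le J(u)+C\Delta\,V(u).$$

*Proof.* For $s\in[0,\Delta)$, the points $\tau_0,\ \tau_0+s,\ \tau_1,\ \tau_1+s,\ \dots,\ \tau_{p-1}+s$ are in nondecreasing order. Thus, by (3),

$$\|u^p-u\|_{L^1}=\int_0^\Delta\sum_{k=1}^p\|u(\tau_{k-1}+s)-u(\tau_{k-1})\|\,ds\le\Delta\,V(u). \tag{7}$$

Also by (3), $\sum_k\|\sigma^{k+1}-\sigma^k\|\le V(u)$. Together with (5) and (7), this proves the bound on $J^p$.

Now let $t\in[0,T]$, say $t\in I_k$, and put $s:=\tau_{k-1}$. Then $u^p(t)=u(s)$ and $|t-s|\le\Delta$. By (6) with $\theta=u(s)$, and by (7),

$$h_j(t,x(t|u^p),u^p(t))\ \ge\ h_j(s,x(s|u),u(s))-C\Delta\,(1+V(u)).$$

The first term on the right is at least $m(u)$. This proves the bound on $m(u^p)$. □

## 5. Main Convergence Results

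The following interior-point condition is Assumption 1 of [6].

**Assumption 1.** To every optimal control $u^*$ of Problem P there corresponds some $\bar u\in\mathcal U$ such that

$$u_\lambda:=(1-\lambda)u^*+\lambda\bar u$$

is strictly feasible for all $\lambda\in(0,1]$.

Our main result contains [6, Theorem 5.4], which is its last assertion.

**Theorem 5.1.** *In the setting of Section 2, let $u^*$ be an optimal control for Problem P, and let Assumption 1 hold. Then $\Gamma^p\neq\emptyset$ for all large $p$, and $\mu_p\to J(u^*)$ as $p\to\infty$. If Problem P$_p$ has a solution for all large $p$, then*

$$\lim_{p\to\infty}J(u^{p,*})=J(u^*).$$

*Proof.* Choose $R$ to bound $u^*$ and $\bar u$, and hence every $u_\lambda$. Let $C$ be as in Lemma 4.1, and put

$$W:=V(u^*)+V(\bar u),\qquad D:=C\|\bar u-u^*\|_{L^1}+\gamma V(\bar u).$$

Fix $\lambda\in(0,1]$. Since $V$ is a seminorm, $V(u_\lambda)\le V(u^*)+\lambda V(\bar u)\le W$. Together with (5), this gives $J(u_\lambda)\le J(u^*)+\lambda D$.

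Apply Lemma 4.2 to $u_\lambda$, whose margin is positive. The sampled pair belongs to $\Gamma^p$ as soon as $p\ge CT(1+W)/m(u_\lambda)$. For all such $p$, Lemma 4.2 and (4) give

$$J(u^*)\le\mu_p\le J(u^*)+\lambda D+\frac{CTW}{p}. \tag{8}$$

Letting $p\to\infty$ and then $\lambda\to0$ shows that $\mu_p\to J(u^*)$. The last assertion follows from (4). □

This completes the proof of the theorem of [6]. The rest of this section gives some by-products of the argument.

**Remark 1.** The upper bound in (8) comes from a pair with $\tau_k=kT/p$. Theorem 5.1 therefore also holds if the knots in Problem P$_p$ are fixed at these points. Uniform approximation cannot give this in general: a control with a jump at an irrational multiple of $T$ is not a uniform limit of step functions on these grids.

**Remark 2.** Suppose in addition that $m(u_\lambda)\ge c\lambda$ for some $c>0$ and all $\lambda\in(0,1]$. For large $p$ we may take $\lambda=CT(1+W)/(cp)$ in (8), and we obtain $\mu_p-J(u^*)=O(1/p)$. The extra condition holds with $c=m(\bar u)$ if $f$ is affine and each $h_j$ is concave in the state and control jointly, since $m$ is then concave.

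We now turn to the question about measurable controls raised in [6, Section 6]. If $\gamma>0$, then only controls of bounded variation have finite cost. We treat the case $\gamma=0$, in which $J=G$.

**Theorem 5.2.** *Let $\gamma=0$. In Problem P and Assumption 1, replace $\mathcal U$ by the class of bounded measurable functions from $[0,T]$ to $\mathbb R^r$, keeping the other hypotheses of Theorem 5.1. Then the conclusions of Theorem 5.1 hold, with either free or equally spaced knots. The same is true if the constraints are imposed only almost everywhere, with an essential infimum in the definition of $m$.*

*Proof.* The inequalities (4) still hold. Choose $R$ and $C$ as before, fix $\lambda\in(0,1]$, and write $u:=u_\lambda$. There is a set $E\subset[0,T]$ of full measure on which $h_j(t,x(t|u),u(t))\ge m(u)>0$ for all $j$. Put $\Delta:=T/p$ and $\tau_k:=k\Delta$. Extend $u$ by zero outside $[0,T]$, and define

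$$\omega_p:=\sup_{|a|\le\Delta}\int_{\mathbb R}\|u(t+a)-u(t)\|\,dt.$$

Translation is continuous in $L^1(\mathbb R)$, so $\omega_p\to0$ as $p\to\infty$.

For $s\in[0,\Delta)$, let $v_s$ be the control that equals $u(\tau_{k-1}+s)$ on $I_k$. By Tonelli's theorem,

$$\int_0^\Delta\|v_s-u\|_{L^1}\,ds=\sum_{k=1}^p\int_{I_k}\int_{I_k}\|u(t')-u(t)\|\,dt'\,dt\le\int_{-\Delta}^{\Delta}\int_{\mathbb R}\|u(t+a)-u(t)\|\,dt\,da\le2\Delta\,\omega_p.$$

Hence $\|v_s-u\|_{L^1}\le2\omega_p$ for all $s$ in a set of positive measure. Choose $s$ in this set so that all $p$ sampling times $\tau_{k-1}+s$ lie in $E$.

For $t\in I_k$, apply (6) to the times $t$ and $\tau_{k-1}+s$, with $\theta=u(\tau_{k-1}+s)$. This gives

$$h_j(t,x(t|v_s),v_s(t))\ge m(u)-C(\Delta+2\omega_p),\quad t\in[0,T],\quad j=1,\dots,q.$$

Thus $v_s$ is feasible for all large $p$. For these $p$, two applications of (5) yield

$$\mu_p\le G(v_s)\le G(u^*)+\lambda C\|\bar u-u^*\|_{L^1}+2C\omega_p.$$

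Let $p\to\infty$ and then $\lambda\to0$, and use (4). □

## 6. Conclusion

We have proved the convergence theorem of Loxton, Lin, Rehbock and Teo under its original hypotheses, by comparing each constraint with its value at the sampling time. The proof uses Gronwall's inequality and the definition of total variation, and needs no structure theory for functions of bounded variation. The same comparison covers equally spaced knots and, when there is no variation penalty, bounded measurable controls. All of these results assume an optimal control and the interior-point condition, and they concern convergence of the costs rather than of the controls. Unbounded measurable controls are not covered.
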